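\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Order Estimation of ARX Systems under Any Quantization Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to recover the orders of a Gaussian autoregressive system with exogenous input (ARX) whose output is observed through a uniform quantizer. A penalized likelihood criterion is constructed whose tuning involves no unknown quantity. It recovers the autoregressive order almost surely for every quantization step, for every system, stable or not, and for every input of at most polynomial growth, including arbitrary feedback of the quantized output. Neither an upper bound on the orders nor an excitation condition is needed. The exogenous order is also recovered once an excitation index grows slightly faster than $\log n$. For deterministic inputs, no estimator can recover it if this index stays bounded. The earlier consistency theorem for this problem required a small step, stability, known order bounds, an i.i.d.\ input, persistent excitation and a penalty depending on the unknown system.
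\end{abstract}

\noindent\textbf{Key words:} ARX systems; Quantized output; Order estimation; Closed-loop identification.

\section{Introduction}

Identification from quantized measurements has been studied intensively since the work of \citet{WZY03} on binary sensors. \citet{MYF13} applied maximum likelihood to ARMA models with intermittent quantized outputs. \citet{LWGZ24} gave a recursive algorithm for ARMA models with a fixed binary sensor, and \citet{LWZ25} treated fixed thresholds under Gaussian inputs. More recently, \citet{LKSZ26} designed a one-bit communication scheme for ARX systems, and \citet{SWJR26} optimized the quantizer for systems with memory. All of these works estimate parameters in a model of known structure.

For exact measurements, the choice of structure is well understood. \citet{HQ79} obtained strongly consistent estimates of the order of a stationary autoregression, and \citet{Pot89} dealt with nonstationary models. For feedback systems, \citet{CG87} and \citet{GCZ89} used penalized least squares. Their conditions are of the type introduced by \citet{LW82}: the smallest eigenvalue of the regressor matrix must outgrow the logarithm of the largest. \citet{HG90} dispensed with known upper bounds on the orders, and \citet{ZYB19} recovered the set of nonzero coefficients.

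Much less is known about orders under quantization. \citet{KP96} proposed an order estimation algorithm for one-bit Gaussian autoregressions without input. The closest work, and to our knowledge the best result for uniformly quantized ARX systems, is that of \citet{Jing25}. There the system is stable, the noise is $N(0,1)$, the input is i.i.d.\ uniform, the orders have known bounds $p^*,q^*$, and the quantized regressors are persistently exciting. Theorem 3.1 of that paper shows that penalized least squares finds the autoregressive order $p_0$ if the penalty $l_n$ satisfies
\begin{equation}\label{eq:jing}
5(1+p^*c)\eps+\alpha_1\le\frac{l_n}{n}\le\frac{\alpha_2}{p^*}\Big[a_{p_0}^2c_1-2\gamma\sqrt{c_3(1+p^*c)\eps}-3(1+p^*c)\eps\Big].
\end{equation}
Here $\eps$ is the quantization step, $\alpha_1>0$, $0<\alpha_2<1$, $c$ bounds the coefficients, $c_1$ is the excitation constant, and $\gamma,c_3>0$ depend on the system. Theorem 3.2 there is the analogue for the exogenous order $q_0$. The interval \eqref{eq:jing} is empty unless $\eps$ is small, and its upper end depends on the unknown system, as that paper points out.

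We replace least squares by the exact likelihood of the quantized data, with a heavy penalty on autoregressive lags and a light one on exogenous lags. The contributions are the following.
\begin{itemize}
\item Both orders are estimated consistently for \emph{every} step $\eps>0$, with a penalty that does not depend on the system. For the input used by \citet{Jing25}, the other five assumptions of that paper and the condition \eqref{eq:jing} are all removed (Corollary~\ref{cor}). The system may have unit or explosive roots, and the noise variance may be unknown.
\item The order $p_0$ is recovered under arbitrary quantized feedback with \emph{no excitation condition}, subject only to a growth bound on the input (Theorem~\ref{t1}). The corresponding statement for exact measurements is false (Example~\ref{ex:loop}). A quantizer in the feedback path was proposed as a source of excitation by \citet{WTH02}. In our setting the quantization error is never recorded, and the recorded regressors may be exactly collinear.
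\item The order $q_0$ is recovered under excitation that may be only slightly stronger than logarithmic, instead of linear (Theorem~\ref{t2}). For deterministic inputs, divergence of the same excitation index is necessary for any method (Theorem~\ref{t3}).
\end{itemize}
The price is computational, since the likelihood is much harder to optimize than a sum of squares.

Three known techniques enter the proofs. They are the combination of Hellinger affinities with a union bound \citep{BC91}, the use of Birkhoff's contraction for filters \citep{Bir57,AZ97}, and the separation of explosive from nonexplosive modes \citep{LW83}. The main new step is a lower bound on the information carried by quantized data that holds uniformly over all feedback laws (Lemmas~\ref{l:global} and~\ref{l:local}).

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. The set of indices of nonzero entries of $a$ is $\supp a$, and $\osc h=\sup h-\inf h$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line. Section 2 sets up the model, Section 3 gives the estimator and the theorems, Section 4 contains examples, and Section 5 concludes. Four lemmas are proved in the appendices.

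\section{Model}

The system is
\begin{equation}\label{eq:model}
A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad n\ge0,
\end{equation}
where $z$ is the backward shift, $y_n=0$ for $n\le0$, $u_n=0$ for $n<0$, and
\[
A(z)=1+a_1z+\dots+a_{p_0}z^{p_0},\qquad B(z)=b_1+b_2z+\dots+b_{q_0}z^{q_0-1}.
\]
The orders $p_0,q_0\ge0$ are unknown, with $a_{p_0}\ne0$ if $p_0\ge1$ and $b_{q_0}\ne0$ if $q_0\ge1$. The noise $\{w_n\}$ is i.i.d.\ $N(0,\sigma^2)$ with unknown $\sigma>0$. Nothing is assumed about the zeros of $A$ or $B$. The data are the inputs and the quantized outputs
\[
s_n=\eps\Big\lfloor\frac{y_n}{\eps}+\frac12\Big\rfloor ,
\]
where the step $\eps>0$ is known and arbitrary.

We pad $a=(a_j)$ and $b=(b_j)$ with zeros, and put $\theta=(a,b,\sigma)$ and $I_0=\supp a$. A \emph{candidate} is a triple $\theta'=(a',b',\sigma')$ with $a',b'$ finitely supported and $\sigma'>0$. Primed symbols refer to $\theta'$ and unprimed symbols to the true system. The residuals of a candidate are
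\[
r'_i=A'(z)s_i-B'(z)u_{i-1}.
\]
Since $|y_i-s_i|\le\eps/2$, the true residuals satisfy
\begin{equation}\label{eq:res}
|r_i-w_i|\le\tfrac{\eps}{2}(1+\|a\|_1),\qquad i\ge1 .
\end{equation}
We measure the error of a candidate by
\begin{equation}\label{eq:dist}
d_i=r'_i-r_i,\qquad \delta(\theta')=\|a'-a\|_1+|\sigma'-\sigma|,\qquad D_n(\theta')=n\,\delta(\theta')^2+\sum_{i=1}^nd_i^2 .
\end{equation}
Because $A'-A$ has no constant term, $d_i$ depends only on data before time $i$.

\section{Order estimation of quantized ARX systems}

The estimator is built from the likelihood
\begin{equation}\label{eq:lik}
f_n(\theta')=\int_{[-\eps/2,\eps/2]^n}\ \prod_{i=1}^n\phi_{\sigma'}\big(r'_i+A'(z)e_i\big)\,de_1\cdots de_n ,
\end{equation}
where $e_i=0$ for $i\le0$ and $f_0=1$. The variable $e_i$ stands for the unobserved error $y_i-s_i$. The only design choice is a deterministic penalty sequence $l_n>0$.

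\subsection{Assumptions}

The following assumptions are in force throughout the paper.

\begin{assumption}\label{a1}
There is a random element $\xi$, independent of $\{w_n\}$, such that $u_n$ is measurable with respect to $\F_n=\sigma(\xi,s_1,\dots,s_n)$ for every $n\ge0$.
\end{assumption}

\begin{assumption}\label{a2}
The sequence $l_n$ is nondecreasing, $l_n/n$ is nonincreasing, $l_n/n\to0$ and $l_n/\log n\to\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$\log(1+|u_n|)=o(l_n)$ a.s.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} covers deterministic inputs, random inputs independent of the noise, and all nonlinear, adaptive or randomized controllers that use the quantized output. The estimator does not need to know the controller. The single choice $l_n=\log^2(n+3)$ satisfies Assumptions~\ref{a2} and~\ref{a3} for all inputs of at most polynomial growth. The growth of the output is not restricted.
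\end{remark}

\subsection{The estimation of $p_0$}

Fix $\xi$ and a possible value of $(s_1,\dots,s_n)$. By Assumption~\ref{a1} this fixes $u_0,\dots,u_{n-1}$. For fixed inputs, the map $(w_1,\dots,w_n)\mapsto(y_1,\dots,y_n)$ has Jacobian one. Hence $f_n(\theta)$ is the probability of that value given $\xi$, whether or not there is feedback.

Let $\pi'_i$ be the ratio $f_i(\theta')/f_{i-1}(\theta')$, regarded as a function of $s_i\in\eps\Z$. It is a strictly positive, $\F_{i-1}$-measurable probability mass function, and $\pi_i$ is the conditional law of $s_i$ given $\F_{i-1}$. Define
\[
g_i=-\log\sum_{k\in\eps\Z}\sqrt{\pi_i(k)\pi_i'(k)}\ \ge0,\qquad G_n(\theta')=\sum_{i=1}^ng_i .
\]
Since $\E\big[\sqrt{\pi'_i(s_i)/\pi_i(s_i)}\mid\F_{i-1}\big]=e^{-g_i}$, every deterministic candidate satisfies
\begin{equation}\label{eq:mart}
\E\Big[\big(f_n(\theta')/f_n(\theta)\big)^{1/2}e^{G_n(\theta')}\Big]=1 .
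\end{equation}

We first bound $G_n$ from below. For positive integers $m,K$, let
\[
\K(m,K)=\{\theta':\ \supp a'\subset\{1,\dots,m\},\ \|a'\|_1\le K,\ \sigma'\le K\}.
\]
This class places no restriction on $b'$. The first lemma says that no choice of $b'$ and no feedback law can hide an error in $(a,\sigma)$.

\begin{lemma}\label{l:global}
Let $\theta\in\K(m,K)$ and $\delta_1>0$. There is $c>0$ such that a.s., for all large $n$,
\[
G_n(\theta')\ge cn\quad\text{for all }\theta'\in\K(m,K)\text{ with }\delta(\theta')\ge\delta_1 .
\]
\end{lemma}
\emph{Proof}: See Appendix~\ref{A}.

\begin{lemma}\label{l:local}
There are $\delta_0,c>0$ such that a.s., for all large $n$,
\[
G_n(\theta')\ge cD_n(\theta')\quad\text{for all }\theta'\text{ with }\supp a'\subset I_0\text{ and }\delta(\theta')\le\delta_0 .
\]
\end{lemma}
\emph{Proof}: See Appendix~\ref{B}.

\medskip
We now define the criterion. For $I\subset\{1,\dots,n\}$ and $0\le q\le n$, let $\Theta_n(I,q)$ be the compact set of candidates with
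\[
\supp a'\subset I,\quad \supp b'\subset\{1,\dots,q\},\quad \|a'\|_1\le n,\quad\|b'\|_1\le n,\quad 1/n\le\sigma'\le n .
\]
Put $\omega(I)=\sum_{j\in I}j$ and
\begin{equation}\label{eq:crit}
L_n(I,q)=-\max_{\theta'\in\Theta_n(I,q)}\log f_n(\theta')+\sqrt{nl_n}\,\omega(I)+l_nq .
\end{equation}
Let $(\hat I_n,\hat q_n)$ be any minimizer of $L_n$, and let $\hat\theta_n=(\hat a_n,\hat b_n,\hat\sigma_n)$ be any maximizer of $f_n$ on $\Theta_n(\hat I_n,\hat q_n)$. The estimate of $p_0$ is
\[
\hat p_n=\max\big(\hat I_n\cup\{0\}\big).
\]

Call a candidate \emph{plausible} at time $n$ if it belongs to some $\Theta_n(I,q)$ and $f_n(\theta')\ge e^{-n}f_n(\theta)$. The next two lemmas control all plausible candidates at once.

\begin{lemma}\label{l:prior}
\textup{(i)} A.s., for all large $n$, every plausible $\theta'$ satisfies $\max_{i\le n}|r'_i|\le n^2$.

\textup{(ii)} For each $m$ there is $K$ such that a.s., for all large $n$, every plausible $\theta'$ with $\supp a'\subset\{1,\dots,m\}$ belongs to $\K(m,K)$.
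\end{lemma}
\emph{Proof}: See Appendix~\ref{C}.

\begin{lemma}\label{l:net}
Let $\eta>0$. A.s., for all large $n$, the following holds. For every $(I,q)$ and every plausible $\theta'\in\Theta_n(I,q)$, there is $\theta''\in\Theta_n(I,q)$ such that
\begin{gather}
\|\theta''-\theta'\|_1+\max_{i\le n}|r''_i-r'_i|\le n^{-10},\qquad \Big|\log\frac{f_n(\theta'')}{f_n(\theta')}\Big|\le1,\label{eq:close}\\
\log\frac{f_n(\theta'')}{f_n(\theta)}+2G_n(\theta'')\le\eta\, l_n(|I|+q+1).\label{eq:lr}
\end{gather}
\end{lemma}
\emph{Proof}: See Appendix~\ref{D}.

\medskip
These lemmas give the main result.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every $\eps>0$ and every system \eqref{eq:model}, almost surely,
\[
\hat I_n=I_0,\qquad\hat p_n=p_0,\qquad\hat q_n\le q_0\qquad\text{for all large }n,
\]
and $D_n(\hat\theta_n)=O(l_n)$. In particular, $\|\hat a_n-a\|_1+|\hat\sigma_n-\sigma|=O(\sqrt{l_n/n})$ a.s.
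\end{theorem}

\begin{proof}
All statements below hold a.s.\ for large $n$. Put $k_n=\sqrt{nl_n}$, so that $l_n=o(k_n)$ and $k_n=o(n)$. Since $\theta\in\Theta_n(I_0,q_0)$ and $L_n(\hat I_n,\hat q_n)\le L_n(I_0,q_0)$,
\begin{equation}\label{eq:basic}
k_n\big(\omega(\hat I_n)-\omega(I_0)\big)+l_n(\hat q_n-q_0)\le\log\frac{f_n(\hat\theta_n)}{f_n(\theta)} .
\end{equation}
The left side is at least $-k_n\omega(I_0)-l_nq_0=-o(n)$, so $\hat\theta_n$ is plausible. Apply Lemma~\ref{l:net} to $\hat\theta_n$ with $\eta=1/(p_0+q_0+3)$, and call the resulting candidate $\theta''_n$. By \eqref{eq:close} and \eqref{eq:basic}, it is plausible as well. Adding \eqref{eq:lr} gives
\begin{equation}\label{eq:key}
k_n\big(\omega(\hat I_n)-\omega(I_0)\big)+l_n(\hat q_n-q_0)+2G_n(\theta''_n)\le\eta\, l_n(|\hat I_n|+\hat q_n+1)+1 .
\end{equation}

First we identify $\hat I_n$. Since $|\hat I_n|\le\omega(\hat I_n)$ and $\eta<1$, \eqref{eq:key} implies
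\[
(k_n-l_n)\,\omega(\hat I_n)+2G_n(\theta''_n)\le k_n\omega(I_0)+l_n(q_0+1)+1 .
\]
Both terms on the left are nonnegative and $\omega$ is integer valued. Therefore
\[
\omega(\hat I_n)\le\omega(I_0),\qquad G_n(\theta''_n)=o(n).
\]
In particular $\hat I_n\subset\{1,\dots,m\}$ with $m=\max(\omega(I_0),1)$. By Lemma~\ref{l:prior}(ii), $\theta$ and $\theta''_n$ lie in a fixed class $\K(m,K)$. Lemma~\ref{l:global}, applied with $\delta_1=1,\frac12,\frac13,\dots$, now gives $\delta(\theta''_n)\to0$. Hence $I_0\subset\supp a''_n\subset\hat I_n$. Together with $\omega(\hat I_n)\le\omega(I_0)$, this forces $\hat I_n=I_0$, and so $\hat p_n=p_0$.

Next we bound $\hat q_n$. With $\hat I_n=I_0$ and $|I_0|\le p_0$, \eqref{eq:key} yields
\[
(1-\eta)(\hat q_n-q_0)\,l_n+2G_n(\theta''_n)\le\eta(p_0+q_0+1)\,l_n+1 .
\]
Since $1-\eta=\eta(p_0+q_0+2)$, we get $\hat q_n-q_0<1$, that is, $\hat q_n\le q_0$. Since $\hat q_n\ge0$, we also get $G_n(\theta''_n)=O(l_n)$. Lemma~\ref{l:local} then gives $D_n(\theta''_n)=O(l_n)$, and \eqref{eq:close} gives $D_n(\hat\theta_n)\le2D_n(\theta''_n)+o(1)=O(l_n)$.
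\end{proof}

\begin{remark}
The criterion selects a set of lags because Lemma~\ref{l:local} requires $\supp a'\subset I_0$. The two penalties have different sizes so that, under a poor input, the criterion cannot trade exogenous lags for autoregressive ones.
\end{remark}

\subsection{The estimation of $q_0$}

Theorem~\ref{t1} settles the case $q_0=0$, so let $q_0\ge1$. Some excitation is now unavoidable, since $u\equiv0$ reveals nothing about $B$. Put $\psi_i=[s_i,\dots,s_{i-p_0+1},u_i,\dots,u_{i-q_0+1}]^\top$. For $v=(\alpha,\beta)\in\R^{p_0}\times\R^{q_0}$, define
\[
Q_n(v)=n\|\alpha\|^2+\sum_{i=0}^{n-1}(v^\top\psi_i)^2,\qquad \lambda_n=\min\{Q_n(v):\ \beta_{q_0}=1\}.
\]
The excitation index $\lambda_n$ measures how far the last input lag is from being explained by the other regressors. It is nondecreasing in $n$, and it can be bounded below using either the regressors or the input alone.

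\begin{lemma}\label{l:exc}
We have $\lambda_n\ge\lambda_{\min}\big(\sum_{i=0}^{n-1}\psi_i\psi_i^\top\big)$. Moreover, let $U_i=[u_i,\dots,u_{i-p_0-q_0+1}]^\top$ and $\lambda^u_n=\lambda_{\min}\big(\sum_{i=0}^{n-1}U_iU_i^\top\big)$. There is $c>0$ such that a.s.\ $\lambda_n\ge c\min(n,\lambda_n^u)$ for all large $n$.
\end{lemma}

\begin{proof}
The first bound holds because $\beta_{q_0}=1$ implies $\|v\|\ge1$. It implies the second when $p_0=0$, so let $p_0\ge1$. Put $\alpha(z)=\sum_j\alpha_jz^j$, $\beta(z)=\sum_j\beta_jz^{j-1}$ and $F=\alpha B+A\beta$. From $v^\top\psi_i=\alpha(z)s_{i+1}+\beta(z)u_i$ and $A(z)s_{i+1}=B(z)u_i+r_{i+1}$ we obtain
\[
F(z)u_i=A(z)(v^\top\psi_i)-\alpha(z)r_{i+1}.
\]
By \eqref{eq:res}, $\sum_{i\le n}r_i^2\le Cn$ for large $n$. Hence $\sum_{i<n}(F(z)u_i)^2\le CQ_n(v)$.

The polynomial $F$ has degree at most $p_0+q_0-1$, and its coefficient of that degree is $\alpha_{p_0}b_{q_0}+a_{p_0}$. If $\|\alpha\|\le|a_{p_0}|/(2|b_{q_0}|)$, then $\sum_{i<n}(F(z)u_i)^2\ge a_{p_0}^2\lambda_n^u/4$. Otherwise $Q_n(v)\ge n\|\alpha\|^2\ge cn$.
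\end{proof}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every $\eps>0$ and every system \eqref{eq:model} with $q_0\ge1$, almost surely on the event $\{\lambda_n/l_n\to\infty\}$,
\[
(\hat p_n,\hat q_n)=(p_0,q_0)\qquad\text{for all large }n .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{t1}, for large $n$ we may regard $v=(\hat a_n-a,\ b-\hat b_n)$ as a vector in $\R^{p_0+q_0}$. For the candidate $\hat\theta_n$ we have $d_{i+1}=v^\top\psi_i$, so $Q_n(v)\le D_n(\hat\theta_n)=O(l_n)$. If $\hat q_n<q_0$, the last entry of $v$ is $b_{q_0}$, so $Q_n(v)\ge b_{q_0}^2\lambda_n$. When $\lambda_n/l_n\to\infty$, this can happen only finitely often.
\end{proof}

\begin{corollary}\label{cor}
Let $\{u_n\}$ be i.i.d.\ with finite positive variance and independent of the noise, and let $l_n$ satisfy Assumption~\ref{a2}. Then $(\hat p_n,\hat q_n)\to(p_0,q_0)$ a.s.\ for every $\eps>0$ and every system \eqref{eq:model}.
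\end{corollary}

\begin{proof}
Assumption~\ref{a1} holds with $\xi=\{u_n\}$, and Assumption~\ref{a3} holds because $u_n=o(\sqrt n)$ a.s. By the ergodic theorem, $\lambda_n^u/n$ has a positive limit. Apply Lemma~\ref{l:exc} and Theorems~\ref{t1} and~\ref{t2}.
\end{proof}

The index $\lambda_n$ also governs what any estimator can do.

\begin{theorem}\label{t3}
Let the input be deterministic, and suppose that $\Prob(\sup_n\lambda_n<\infty)>0$. Then there is a system with the same $A$ and $\sigma$, and with exogenous order less than $q_0$, such that no estimator of the exogenous order is strongly consistent for both systems.
\end{theorem}

\begin{proof}
Fix a sample path on which $\lambda_n\le C$ for all $n$. We first find $v$ with last entry one and $\sup_nQ_n(v)<\infty$. Let $V$ be the subspace on which all the forms $Q_n$ vanish. If $V$ contains a vector with nonzero last entry, we rescale it.

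Otherwise, choose minimizers $v_n$ in the definition of $\lambda_n$. Projecting onto $V^\perp$ changes neither $Q_n(v_n)$ nor the last entry, so we may take $v_n\in V^\perp$. For $k\le n$ we have $Q_k(v_n)\le C$. If $\|v_n\|\to\infty$ along a subsequence, a limit point of $v_n/\|v_n\|$ would be a unit vector in $V\cap V^\perp$. So $\{v_n\}$ is bounded, and any limit point is a suitable $v$.

Boundedness of $Q_n(v)$ gives $\alpha=0$ and $\sum_i(\beta(z)u_i)^2<\infty$. The polynomial $B'=B-b_{q_0}\beta$ defines an exogenous order less than $q_0$. Replacing $B$ by $B'$ amounts to adding a deterministic square-summable sequence to the noise. By the theorem of \citet{Kak48}, such a shift of an i.i.d.\ Gaussian sequence has an equivalent law. So the two laws of the data have the same null sets, and an estimator that converges a.s.\ to $q_0$ under one of them does so under the other.
\end{proof}

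\begin{remark}
For inputs of polynomial growth, $l_n/\log n$ may diverge arbitrarily slowly. Theorem~\ref{t2} then asks for excitation at the logarithmic level used for exact data by \citet{LW82} and \citet{GCZ89}. A factor $l_n$ separates the sufficient condition of Theorem~\ref{t2} from the necessary condition of Theorem~\ref{t3}.
\end{remark}

\section{Examples}

The following examples are consequences of the theorems; no simulation is involved. In each of them $l_n=\log^2(n+3)$.

\begin{example}[Coarse quantization]
\citet{Jing25} considers $y_{n+1}=-0.7y_n-0.1y_{n-1}+u_n+w_{n+1}$, with $u_n$ i.i.d.\ uniform on $[-3,3]$ and $p^*=3$. In \eqref{eq:jing} we then have $a_{p_0}^2=0.01$, $c\ge1$ and $c_1\le\E u_n^2=3$. So that interval is empty unless $\eps<5\times10^{-4}$. Corollary~\ref{cor} gives $(\hat p_n,\hat q_n)\to(2,1)$ a.s.\ for every $\eps>0$.
\end{example}

\begin{example}[Unstable system]
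Take the same input, $A(z)=(1-z)(1-2z)^2$ and $B(z)=1-2z$. This system has a unit root, a repeated explosive root, and a factor common to $A$ and $B$. Corollary~\ref{cor} gives $(\hat p_n,\hat q_n)\to(3,2)$ a.s.
\end{example}

\begin{example}[Feedback without external excitation]\label{ex:loop}
The systems
\[
y_{n+1}=u_n+w_{n+1}\qquad\text{and}\qquad y_{n+1}=\tfrac14y_n+\tfrac12u_n+w_{n+1}
\]
have $p_0=0$ and $p_0=1$. With exact measurements and the controller $u_n=y_n/2$, both become $y_{n+1}=y_n/2+w_{n+1}$, so no estimator can tell them apart.

With a quantized sensor the controller is $u_n=s_n/2$. The regressors $s_n$ and $u_n$ are still collinear, so the excitation assumptions of \citet{Jing25} fail. However, both loops satisfy $|y_{n+1}|\le|y_n|/2+\eps/4+|w_{n+1}|$, so Assumption~\ref{a3} holds. By Theorem~\ref{t1}, $\hat p_n$ converges a.s.\ to $0$ for the first system and to $1$ for the second.
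\end{example}

\section{Conclusion}

Uniform quantization, however coarse, does not prevent strongly consistent order estimation for Gaussian ARX systems. One penalized likelihood criterion finds $p_0$ without stability, order bounds or excitation, and finds $q_0$ under nearly logarithmic excitation. The results are asymptotic, and their constants are not uniform in $\eps$ or in the system. Three questions are left open: whether a criterion that is cheap to compute has the same guarantees, whether the factor $l_n$ between Theorems~\ref{t2} and~\ref{t3} can be removed, and how far the results extend beyond Gaussian noise.

\appendix

\section{Proof of Lemma~\ref{l:global}}\label{A}

Throughout, $\theta,\theta'\in\K(m,K)$, and $a,a'$ are regarded as vectors in $\R^m$. Constants, including those in $O(\cdot)$, may depend on $\eps,\theta,m,K$. They do not depend on $\theta'$, on $i$ or on the sample path. They depend on the integer $R$ introduced below only if they carry the subscript $R$.

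Let $E=[-\eps/2,\eps/2]^m$. Let $\mu'_i$ be the law of $x=(e_{i-1},\dots,e_{i-m})\in E$ under the probability density proportional to the integrand of $f_{i-1}(\theta')$. We label each possible value of $s_i$ by the value $r$ that it gives to the true residual $r_i$. These labels form a translate $\Lambda_i$ of $\eps\Z$, and \eqref{eq:lik} gives
\begin{align}
\pi'_i(r)&=\int_E\int_{-\eps/2}^{\eps/2}\phi_{\sigma'}(r+d_i+x_0+a'^\top x)\,dx_0\,\mu'_i(dx),&&r\in\Lambda_i,\label{eq:pi}\\
\pi'_i(\{r<t\})&=\int_E\Phi\Big(\frac{t+d_i+a'^\top x}{\sigma'}\Big)\,\mu'_i(dx),&&t\in\Lambda_i+\eps/2.\label{eq:cdf}
\end{align}
The same formulas hold for $\pi_i$, without primes and with $d_i=0$. The standard comparison of total variation and Hellinger affinity gives
\begin{equation}\label{eq:tv}
\sup_S|\pi_i(S)-\pi'_i(S)|\le\sqrt{1-e^{-2g_i}}\le\sqrt{2g_i}.
\end{equation}
The idea of the proof is that the tails of \eqref{eq:pi} determine the shift $d_i$, whatever $a'$ is. Once the shift is known, $a'$ can be read off at the times when $\mu_i$ and $\mu'_i$ concentrate at a vertex of $E$.

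\medskip\noindent\emph{Step 1: large shifts and small variances.}
There are $d_*,c>0$ and $\sigma_*\in(0,\sigma/2]$ such that
\begin{equation}\label{eq:crude}
g_i\ge cd_i^2\ \text{ if }|d_i|\ge d_*,\qquad\qquad g_i\ge c\ \text{ if }\sigma'\le\sigma_* .
\end{equation}
To see this, put $H_0=\eps(1+K)/2$ and let $\zeta$ be standard normal. By \eqref{eq:pi}, a variable $r$ with law $\pi'_i$ can be coupled with $\zeta$ so that $|r+d_i-\sigma'\zeta|\le H_0$. Likewise $|r-\sigma\zeta|\le H_0$ under $\pi_i$. By the Cauchy--Schwarz inequality, for every set $S$,
\[
e^{-g_i}\le\sqrt{\pi_i(S)}+\sqrt{\pi'_i(S^c)} .
\]
If $|d_i|\ge4H_0$ and $S=\{|r|>|d_i|/2\}$, both probabilities are at most $2e^{-d_i^2/(32K^2)}$. This proves the first claim. If $S=\{|r+d_i|\le H_0+1\}$, then $\pi_i(S)\le\Prob(\sigma|\zeta|\le2H_0+1)<1$, while $\pi'_i(S^c)\le\Prob(\sigma'|\zeta|>1)$ tends to zero with $\sigma'$. This proves the second.

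\medskip\noindent\emph{Step 2: concentration at a vertex.}
Let $i>m$ and $\sigma'\ge\sigma_*$. Put $\rho'=(r'_{i-1},\dots,r'_{i-m})$ and $\bar x=(e_{i-m-1},\dots,e_{i-2m})$. Write
\[
(A'(z)e_{i-1},\dots,A'(z)e_{i-m})=T'x+S'\bar x ,
\]
where $T'$ is upper triangular with entries $T'_{kj}=a'_{j-k}$ and $a'_0=1$. Then $\mu'_i$ has the smooth positive density
\begin{equation}\label{eq:rec}
\mu'_i(x)\ \propto\ \int_Ek'(x,\bar x)\,\mu'_{i-m}(d\bar x),\qquad k'(x,\bar x)=\exp\Big(-\frac{\|\rho'+T'x+S'\bar x\|^2}{2\sigma'^2}\Big).
\end{equation}
Let $\bar x'(x)\in E$ be the mean of the probability measure proportional to $k'(x,\bar x)\mu'_{i-m}(d\bar x)$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:grad}
\nabla\log\mu'_i(x)=-\sigma'^{-2}\,T'^\top\big(\rho'+T'x+S'\bar x'(x)\big).
\end{equation}
In coordinates,
\begin{equation}\label{eq:grad2}
\partial_j\log\mu'_i(x)=-\sigma'^{-2}\Big(r'_{i-j}+\sum_{1\le k<j}a'_{j-k}r'_{i-k}\Big)+O(1).
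\end{equation}

We use the following fact. Let $\nu$ be a positive $C^1$ density on a cube with sides $[-\eps/2,\eps/2]$, and let $\chi_j\in\{\pm1\}$. Then
\begin{equation}\label{eq:pin}
\chi_j\,\partial_j\log\nu\ge\gamma>0\ \text{everywhere}\quad\Longrightarrow\quad\E_\nu(x_j-\chi_j\eps/2)^2\le2/\gamma^2 .
\end{equation}
Indeed, given the other coordinates, the density of $t=|x_j-\chi_j\eps/2|$ divided by $e^{-\gamma t}$ is nonincreasing on $[0,\infty)$. So $t$ is stochastically smaller than an exponential variable of rate $\gamma$.

For $\chi\in\{\pm1\}^m$ and an integer $R\ge1$, call $i>m$ an \emph{$(R,\chi)$-time} if
\[
|w_{i-j}+\chi_jR(K+1)^j|\le1,\qquad j=1,\dots,m .
\]
This condition involves only the noise. By the ergodic theorem, the $(R,\chi)$-times a.s.\ have a positive deterministic asymptotic frequency.

Suppose that $i$ is such a time and $|d_{i-j}|\le d_*$ for $j=1,\dots,m$. By \eqref{eq:res}, $r'_{i-j}=-\chi_jR(K+1)^j+O(1)$. Since $\|a'\|_1\le K$ and $(K+1)^j-K(K+1)^{j-1}\ge1$, \eqref{eq:grad2} shows that for all large $R$,
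\begin{equation}\label{eq:tilt}
cR\le\chi_j\,\partial_j\log\mu'_i\le CR\quad\text{on }E,\qquad j=1,\dots,m .
\end{equation}
Taking $\theta'=\theta$ shows that $\mu_i$ satisfies \eqref{eq:tilt} at every $(R,\chi)$-time.

Given $\theta'$, choose $\chi$ with $\chi_j(a'_j-a_j)\ge0$ for all $j$, and let $v=\eps\chi/2$ be the corresponding vertex of $E$. Then $(a'-a)^\top v=\eps\|a'-a\|_1/2$. Let $t_1,t_2$ be the two points of $\Lambda_i+\eps/2$ in $[0,2\eps)$. On compact sets $\Phi$ has derivative bounded below, and the values of an affine map at two points $\eps$ apart determine its coefficients in a Lipschitz way. Therefore, for $\sigma'\ge\sigma_*$,
\begin{equation}\label{eq:bilip}
\max_{t\in\{t_1,t_2\}}\Big|\Phi\Big(\frac{t+a'^\top v}{\sigma'}\Big)-\Phi\Big(\frac{t+a^\top v}{\sigma}\Big)\Big|\ge c\,\delta(\theta').
\end{equation}

\medskip\noindent\emph{Step 3: separation at $(R,\chi)$-times.}
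We claim that if $R$ is large enough in terms of $\delta_1$, there is $c_R>0$ such that
\begin{equation}\label{eq:window}
g_{i-m}+\dots+g_i\ge c_R
\end{equation}
whenever $\delta(\theta')\ge\delta_1$ and $i$ is an $(R,\chi)$-time for the sign vector $\chi$ chosen above.

Suppose that \eqref{eq:window} fails for a given large $R$. Then the sum tends to zero along some sequence of candidates, data sets and times. By \eqref{eq:crude}, eventually $\sigma'\ge\sigma_*$ and $|d_{i-j}|\le d_*$ for $0\le j\le m$. So both $\mu_i$ and $\mu'_i$ satisfy \eqref{eq:tilt}. Their logarithms are equi-Lipschitz, and they are uniformly bounded because the densities integrate to one.

By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which both densities converge uniformly to positive continuous densities. We may also assume that $\chi$ is constant and that $a'$, $\sigma'$, $d_i$ and the offset of $\Lambda_i$ converge. Denote the limits by the same letters without the index $i$. By \eqref{eq:tv}, the limits of \eqref{eq:pi} satisfy $\pi=\pi'$ on $\Lambda$.

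In the limit, the law of $x_0+a'^\top x$ in \eqref{eq:pi} has support exactly $[-H',H']$, where $H'=\eps(1+\|a'\|_1)/2$. Every neighbourhood of either endpoint has positive mass, so as $|r|\to\infty$,
\[
\log\pi'(r)=-\frac{(|r+d|-H')^2}{2\sigma'^2}+o(|r|),\qquad\log\pi(r)=-\frac{(|r|-H)^2}{2\sigma^2}+o(|r|),
\]
where $H=\eps(1+\|a\|_1)/2$. The quadratic terms give $\sigma'=\sigma$. The linear terms give $d-H'=-H$ as $r\to+\infty$, and $-d-H'=-H$ as $r\to-\infty$. Hence $d=0$.

By \eqref{eq:pin} and \eqref{eq:tilt}, the mean of $\|x-v\|$ is at most $C/R$ under both limit densities. Since $\pi=\pi'$ and $d=0$, \eqref{eq:cdf} shows that the left side of \eqref{eq:bilip} is at most $C/R$. Thus $\delta_1\le C/R$ with $C$ independent of $R$. This is false for large $R$, which proves \eqref{eq:window}.

Finally, sum \eqref{eq:window} over the $(R,\chi)$-times up to $n$. Each $g_i$ is counted at most $m+1$ times, and each of the $2^m$ sign vectors has positive frequency. So $G_n(\theta')$ is at least a fixed positive multiple of $n$, for all $n$ beyond a threshold that does not depend on $\theta'$. \qed

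\section{Proof of Lemma~\ref{l:local}}\label{B}

We keep the notation and conventions of Appendix~\ref{A}, with $m=\max(p_0,1)$ and an integer $K\ge\|a\|_1+\sigma+1$. Write $\delta=\delta(\theta')$. We take $\delta_0\le\min(1,\sigma/2)$ and $\delta_0\le|a_j|/2$ for all $j\in I_0$; it will be decreased once more in Step 3. Then $\theta'\in\K(m,K)$ and $\sigma'\ge\sigma_*$. The thresholds implicit in ``for large $n$'' never depend on $\theta'$.

\medskip\noindent\emph{Step 1: comparison of $\mu_i$ and $\mu'_i$.}
Extend $\{w_i\}_{i\ge1}$ to a two-sided i.i.d.\ sequence. For a constant $\varrho\in(0,1)$ chosen below, put
\[
V_i=\sum_{j=1}^{i-1}\varrho^j|d_{i-j}|,\qquad W_i=\sum_{j\ge1}\varrho^j(1+|w_{i-j}|),\qquad\Delta_i=V_i+\delta W_i .
\]
Then $\delta\le C\Delta_i$. By Young's inequality and the ergodic theorem, for large $n$,
\begin{equation}\label{eq:sums}
\sum_{i\le n}V_i^2\le C\sum_{i\le n}d_i^2,\qquad\sum_{i\le n}W_i^2\le Cn .
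\end{equation}
We claim that
\begin{equation}\label{eq:stab}
o_i:=\osc\log\frac{d\mu'_i}{d\mu_i}\le C\Delta_i\quad(i\ge1),\qquad\sup_E\Big\|\nabla\log\frac{\mu'_i}{\mu_i}\Big\|\le C\Delta_i\quad(i>m).
\end{equation}

We use the contraction theorem of \citet{Bir57} in the following form. Suppose that a positive continuous kernel on $E\times E$ satisfies $k(x,\bar x)k(y,\bar y)\le e^\Gamma k(x,\bar y)k(y,\bar x)$ for all arguments. Then for equivalent probability measures $\nu,\nu'$ on $E$,
\[
\osc\log\frac{\int k(\cdot,\bar x)\,\nu'(d\bar x)}{\int k(\cdot,\bar x)\,\nu(d\bar x)}\le\tanh(\Gamma/4)\,\osc\log\frac{d\nu'}{d\nu}.
\]
For the true kernel in \eqref{eq:rec},
\[
\frac{k(x,\bar x)k(y,\bar y)}{k(x,\bar y)k(y,\bar x)}=\exp\big(-\sigma^{-2}(x-y)^\top T^\top S(\bar x-\bar y)\big).
\]
This does not involve the residuals, so $\Gamma$ is a constant. Choose $\varrho\in(0,1)$ with $\varrho^m\ge\tanh(\Gamma/4)$.

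Let $J_i=\sum_{j=1}^{\min(m,i-1)}\big(|d_{i-j}|+\delta(1+|w_{i-j}|)\big)$. For $i>m$, \eqref{eq:res} shows that the gradient of $\log(k'/k)$ on $E\times E$ is $O(J_i)$, and hence so is its oscillation. Replacing $k'$ by $k$ in \eqref{eq:rec} and applying the contraction gives
\[
o_i\le\varrho^mo_{i-m}+CJ_i .
\]
For $i\le m$, the same gradient bound applied to the integrands of $f_{i-1}(\theta')$ and $f_{i-1}(\theta)$ gives $o_i\le CJ_i$. Iteration proves the first part of \eqref{eq:stab}.

For the second part, subtract the two versions of \eqref{eq:grad}. The difference is $O(J_i+\|\bar x'(x)-\bar x(x)\|)$. The two laws defining $\bar x'(x)$ and $\bar x(x)$ have a log density ratio with oscillation at most $o_{i-m}+CJ_i\le C\Delta_i$. This oscillation bounds their total variation distance, so $\|\bar x'(x)-\bar x(x)\|\le C\Delta_i$. This proves \eqref{eq:stab}.

\medskip\noindent\emph{Step 2: the shifts.}
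We show that for all large $R$ and all $i\ge1$,
\begin{equation}\label{eq:shift}
|d_i|\le C_R\sqrt{g_i}+C\Delta_i/R+C\delta\,\mathbf 1_{\{i\le m\}} .
\end{equation}
By \eqref{eq:crude} we may assume $|d_i|\le d_*$. Put $\tilde a=a'-a$ and $\tilde\kappa=\sigma'^{-2}-\sigma^{-2}=O(\delta)$. For $\tau\in[0,1]$, let
\[
\kappa_\tau=\sigma^{-2}+\tau\tilde\kappa,\qquad X=r+\tau d_i+x_0+(a+\tau\tilde a)^\top x,
\]
\[
\pi^\tau(r)=\int_E\int_{-\eps/2}^{\eps/2}\sqrt{\frac{\kappa_\tau}{2\pi}}\;e^{-\kappa_\tau X^2/2}\,dx_0\,\mu_i(dx).
\]
Then $\pi^0=\pi_i$, and $|\log\pi'_i-\log\pi^1|\le C\Delta_i$ by \eqref{eq:stab}. Let $\E_{\tau,r}$ denote the mean under the probability measure obtained by normalizing the integrand. Then
\[
\partial_\tau\log\pi^\tau(r)=\E_{\tau,r}\Big[\frac{\tilde\kappa}{2\kappa_\tau}-\frac{\tilde\kappa X^2}{2}-\kappa_\tau X(d_i+\tilde a^\top x)\Big].
\]
Choose $r_\pm\in\Lambda_i$ within $\eps$ of $\pm R$, so that $X=\pm R+O(1)$ at $r=r_\pm$. Integrating over $\tau$, we find that $\ell_\pm=\log\big(\pi'_i(r_\pm)/\pi_i(r_\pm)\big)$ satisfies
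\begin{equation}\label{eq:ell}
\ell_\pm=-\tilde\kappa R^2/2\mp R\,(\kappa_{1/2}\,d_i+M_\pm)+O(R|\tilde\kappa|+|d_i|+\Delta_i),
\end{equation}
where $M_\pm=\int_0^1\kappa_\tau\,\tilde a^\top\E_{\tau,r_\pm}[x]\,d\tau=O(\delta)$.

Put $\ell=|\ell_+|+|\ell_-|$. Adding the two equations \eqref{eq:ell} gives $R^2|\tilde\kappa|\le\ell+C(R\delta+|d_i|+\Delta_i)$. Hence $R|\tilde\kappa|\le C(\ell+|d_i|+\Delta_i)$. Now subtract the two equations and insert this bound. For large $R$, the term $O(|d_i|)$ is absorbed by $2R\kappa_{1/2}|d_i|$, and we obtain
\[
|d_i|\le C(\ell+\Delta_i)/R+C|M_++M_-| .
\]
By \eqref{eq:pi}, $\pi_i(r_\pm)$ and $\pi'_i(r_\pm)$ are at least $c_R$. So \eqref{eq:tv} gives $\ell\le C_R\sqrt{g_i}$. This proves \eqref{eq:shift} for $i\le m$.

For $i>m$ it remains to show that $|M_++M_-|\le C\Delta_i/R$. The logarithm of the density behind $\E_{\tau,r_\pm}$ has $j$th partial derivative
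\[
\partial_j\log\mu_i-\kappa_\tau X(a_j+\tau\tilde a_j),
\]
and $|\partial_j\log\mu_i|\le CW_i$ by \eqref{eq:res} and \eqref{eq:grad2}. For $j\in I_0$, the number $a_j+\tau\tilde a_j$ has the sign of $a_j$ and modulus at least $|a_j|/2$.

Suppose first that $W_i\le c'R$, for a small constant $c'>0$. For $j\in I_0$ the derivative then has sign $\mp\sgn a_j$ and modulus at least $cR$. By \eqref{eq:pin},
\[
\E_{\tau,r_\pm}[x_j]=\mp\tfrac{\eps}{2}\sgn a_j+O(1/R).
\]
Since $\supp\tilde a\subset I_0$, the main terms cancel in $M_++M_-$, which is therefore $O(\delta/R)$. If instead $W_i>c'R$, then $|M_++M_-|\le C\delta\le C\delta W_i/R$. This proves \eqref{eq:shift}.

Squaring \eqref{eq:shift}, summing and using \eqref{eq:sums} gives
\[
\sum_{i\le n}d_i^2\le C_RG_n(\theta')+CR^{-2}\Big(\sum_{i\le n}d_i^2+n\delta^2\Big)+C\delta^2 .
\]
Since $R$ can be arbitrarily large, for each $\eta>0$ there is $C_\eta$ such that, for large $n$,
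\begin{equation}\label{eq:half1}
\sum_{i\le n}d_i^2\le C_\eta G_n(\theta')+\eta\,n\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the parameters $a$ and $\sigma$.}
Choose $\chi$ and $v$ as in \eqref{eq:bilip}. We show that if $R$ is large and $\delta\le1/R$, then at every $(R,\chi)$-time
\begin{equation}\label{eq:par}
\delta\le C\big(\sqrt{g_i}+|d_i|+\Delta_i/R^2\big).
\end{equation}
Let $c''>0$ be a small constant. If $\Delta_i>c''R$, then \eqref{eq:par} follows from $\delta\le1/R$.

Otherwise, consider the densities $\nu_\tau\propto\mu_i^{1-\tau}(\mu'_i)^\tau$ for $\tau\in[0,1]$. By \eqref{eq:tilt} for $\mu_i$ and by \eqref{eq:stab}, they satisfy $\chi_j\partial_j\log\nu_\tau\ge cR$. So \eqref{eq:pin} gives $\E_{\nu_\tau}\|x-v\|^2\le C/R^2$. For any function $h$ with Lipschitz constant at most $C$, the Cauchy--Schwarz inequality and \eqref{eq:stab} now give
\[
\Big|\int h\,d\mu'_i-\int h\,d\mu_i\Big|=\Big|\int_0^1\operatorname{Cov}_{\nu_\tau}\Big(h,\log\frac{\mu'_i}{\mu_i}\Big)d\tau\Big|\le\frac{C\Delta_i}{R^2}.
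\]
Thus in \eqref{eq:cdf} we may replace $\mu'_i$ by $\mu_i$ with error $C\Delta_i/R^2$, and $d_i$ by $0$ with error $C|d_i|$. For $t\in\{t_1,t_2\}$, the function
\[
x\mapsto\Phi\big((t+a'^\top x)/\sigma'\big)-\Phi\big((t+a^\top x)/\sigma\big)
\]
has Lipschitz constant at most $C\delta$ on $E$. Its $\mu_i$-mean therefore differs from its value at $v$ by at most $C\delta/R$. From \eqref{eq:tv} and \eqref{eq:bilip} we conclude that
\[
c\delta\le\sqrt{2g_i}+C\big(|d_i|+\Delta_i/R^2+\delta/R\big),
\]
which gives \eqref{eq:par} for large $R$.

Let $\mathcal T_n$ be the set of $(R,\chi)$-times up to $n$. Squaring \eqref{eq:par}, summing over $\mathcal T_n$ and using \eqref{eq:sums} gives
\[
|\mathcal T_n|\,\delta^2\le C\Big(G_n(\theta')+\sum_{i\le n}d_i^2\Big)+\frac{C\delta^2}{R^4}\sum_{i\in\mathcal T_n}W_i^2 .
\]
By the ergodic theorem, the average of $W_i^2$ over $\mathcal T_n$ converges a.s.\ to the conditional mean of $W_i^2$ given that $i$ is an $(R,\chi)$-time. This mean is at most $CR^2$, because the conditioning bounds $w_{i-1},\dots,w_{i-m}$ by $CR$ and does not affect the earlier noise. For large $n$, the last term is therefore at most $CR^{-2}|\mathcal T_n|\delta^2$.

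Fix $R$ so large that $CR^{-2}\le1/2$, and require $\delta_0\le1/R$. For each of the finitely many $\chi$, the ratio $|\mathcal T_n|/n$ has a positive limit. So there is a constant $C_1$ such that, for large $n$,
\begin{equation}\label{eq:half2}
n\delta^2\le C_1\Big(G_n(\theta')+\sum_{i\le n}d_i^2\Big).
\end{equation}
Inserting \eqref{eq:half1} with $\eta=1/(2C_1)$ into \eqref{eq:half2} gives $n\delta^2\le CG_n(\theta')$. Then \eqref{eq:half1} gives $\sum_{i\le n}d_i^2\le CG_n(\theta')$. \qed

\section{Proof of Lemma~\ref{l:prior}}\label{C}

By \eqref{eq:res}, $|r_i+A(z)e_i|\le|w_i|+C$ on the domain of \eqref{eq:lik}. The law of large numbers then gives $f_n(\theta)\ge e^{-Cn}$ for large $n$. So there is a constant $C_0$ such that a.s., for large $n$, every plausible candidate satisfies
\begin{equation}\label{eq:low}
f_n(\theta')\ge e^{-C_0n}.
\end{equation}

(i) Since $\|a'\|_1\le n$ and $1/n\le\sigma'\le n$, for each $i\le n$ we have
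\[
f_n(\theta')\le(\eps n)^n\exp\Big(-\frac{\big(|r'_i|-\eps(n+1)/2\big)_+^2}{2n^2}\Big).
\]
With \eqref{eq:low}, this gives $|r'_i|\le Cn^{3/2}\sqrt{\log n}\le n^2$ for large $n$.

(ii) The bound $f_n(\theta')\le(\eps/\sigma')^n$ and \eqref{eq:low} give $\sigma'\le\eps e^{C_0}$. To bound $a'$, let $T$ be the $n\times n$ lower triangular matrix of $A'(z)$, and put $\gamma=\sigma'^2/\eps^2$. On the domain of \eqref{eq:lik} we have $1\le\exp\big(n/8-\sum_ie_i^2/(2\eps^2)\big)$. Inserting this factor and extending the Gaussian integral to $\R^n$ gives
\[
f_n(\theta')\le e^{n/8}\det(T^\top T+\gamma\,\mathrm{Id})^{-1/2}.
\]
Let $\bar T$ be the $(n+m)\times n$ matrix of multiplication by $A'$ on polynomials of degree less than $n$. Its first $n$ rows form $T$. So $\bar T^\top\bar T-T^\top T$ is positive semidefinite, with rank at most $m$ and norm at most $(n+1)^2$. Hence
\[
\det(\bar T^\top\bar T)\le\big(1+(n+1)^2/\gamma\big)^m\det(T^\top T+\gamma\,\mathrm{Id}).
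\]

Write $A'(z)=\prod_{j=1}^m(1-\zeta_jz)$, and let $\mathcal M=\prod_j\max(1,|\zeta_j|)$ be its Mahler measure. Then $\|a'\|_1\le2^m\mathcal M$. By Gram--Schmidt orthogonalization, $\det(\bar T^\top\bar T)$ is a product of $n$ factors, each equal to the mean of $|A'F|^2$ over the unit circle for some monic polynomial $F$. By Jensen's inequality and Jensen's formula, each factor is at least $\mathcal M^2$. Since $\gamma\ge(\eps n)^{-2}$, we obtain for large $n$
\[
f_n(\theta')\le e^{n/8}\big(1+\eps^2n^2(n+1)^2\big)^{m/2}\mathcal M^{-n}\le e^n\mathcal M^{-n}.
\]
With \eqref{eq:low}, this gives $\|a'\|_1\le2^me^{C_0+1}$. \qed

\section{Proof of Lemma~\ref{l:net}}\label{D}

When the system is explosive, $f_n$ is exponentially sensitive to $a'$, and a uniform grid of candidates would be too large. We therefore build deterministic nets adapted to the explosive modes.

\medskip\noindent\emph{Step 1: decomposition of the output.}
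Factor $A=A_+A_-$ with $A_\pm(0)=1$, where the zeros of $A_-$ lie in $|z|<1$ and those of $A_+$ lie in $|z|\ge1$. The sequence $x_n=A_-(z)s_n$ vanishes for $n\le0$ and satisfies $A_+(z)x_n=B(z)u_{n-1}+r_n$. The power series coefficients of $1/A_+$ grow at most polynomially, and $w_n=O(\sqrt{\log n})$ a.s. So Assumptions~\ref{a2} and~\ref{a3} give, a.s., $|x_n|=O(e^{\gamma l_n})$ for every $\gamma>0$.

On $|z|\ge1$ we have $1/A_-(z)=\sum_{j\ge0}c_jz^{-j}$, with $c_j$ decaying geometrically. Put $\bar s_n=\sum_{j\ge0}c_jx_{n+j}$ for $n\in\Z$. Assumption~\ref{a2} implies $l_{n+j}\le l_n+jl_1$. Hence the series converges, $\bar s_n$ is bounded for $n\le0$, and $|\bar s_n|=O(e^{\gamma l_n})$ for every $\gamma>0$. Consequently
\[
Y_n:=1+\sup_{i\le n}\big(|\bar s_i|+|u_i|\big)=e^{o(l_n)}\quad\text{a.s.}
\]
The two-sided sequence $h=s-\bar s$ satisfies $A_-(z)h=0$. For any two candidates and $i\le n$,
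\begin{equation}\label{eq:split}
\big|r''_i-r'_i-(A''-A')(z)h_i\big|\le Y_n\|\theta''-\theta'\|_1 .
\end{equation}

\medskip\noindent\emph{Step 2: a deterministic seminorm.}
Let $\mathcal P$ be the finite set of real divisors $P$ of $A_-$ with $P(0)=1$. For each $P\ne1$ in $\mathcal P$, fix a norm on the finite-dimensional algebra $\R[z]/(P)$. The element $z$ is invertible there, because $P(0)=1$. For a polynomial $F$, let $N_{n,P}(F)$ be the norm of $z^{-n}F$ in this algebra. Put $N_{n,1}=0$.

The real polynomials that annihilate $h$ form an ideal containing $A_-$. This ideal is generated by some $P\in\mathcal P$, which may depend on the sample path. We claim that for this $P$ there is a finite random $C_h\ge1$ such that, for all $n\ge\max(p_0,1)$ and all polynomials $F$,
\begin{equation}\label{eq:equiv}
C_h^{-1}N_{n,P}(F)\le\max_{1\le i\le n}|F(z)h_i|\le C_hN_{n,P}(F).
\end{equation}
If $P=1$, then $h=0$ and there is nothing to prove. Otherwise $\Psi(F)=F(z)h_0$ is a linear functional on $\R[z]/(P)$, and
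\[
F(z)h_i=\Psi(z^{n-i}\cdot z^{-n}F).
\]
The eigenvalues of multiplication by $z$ are the zeros of $P$, which lie in $|z|<1$. Its nonnegative powers are therefore bounded, and this gives the upper bound.

For the lower bound it suffices to show that $F\mapsto(\Psi(z^jF))_{0\le j<\deg P}$ is injective on $\R[z]/(P)$. If all these values vanish, then $F(z)h$ is annihilated by $P$ and has $\deg P$ consecutive zeros. So $F(z)h=0$, which means that $P$ divides $F$. This proves \eqref{eq:equiv}.

\medskip\noindent\emph{Step 3: the nets.}
Put $M=e^{\eta l_n/8}$, which grows faster than every power of $n$ and of $Y_n$. For $P\in\mathcal P$, define a norm on differences of candidates by
\[
\|\theta''-\theta'\|_{n,P}=\|\theta''-\theta'\|_1+N_{n,P}(A''-A').
\]
For each $(I,q,P)$, fix a maximal $1/M$-separated subset of
\[
\{\theta'\in\Theta_n(I,q):\ \|\theta'-\theta\|_{n,P}\le M\}
\]
in this norm. These nets are deterministic. With $k=|I|+q+1$, a volume comparison in dimension $k$ shows that each has at most $(5M^2)^k$ points. For a given $k$ there are at most $(n+1)^k$ pairs $(I,q)$.

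By \eqref{eq:mart} and Markov's inequality, a fixed net point violates \eqref{eq:lr} with probability at most $e^{-\eta l_nk/2}=M^{-4k}$. So the probability that some net point violates it at time $n$ is at most
\[
|\mathcal P|\sum_{k\ge1}\big(5(n+1)M^{-2}\big)^k ,
\]
which is summable over large $n$. By the Borel--Cantelli lemma, a.s.\ all net points satisfy \eqref{eq:lr} for all large $n$.

\medskip\noindent\emph{Step 4: approximation.}
Let $P$ be the generator from Step 2, and let $\theta'\in\Theta_n(I,q)$ be plausible. For large $n$, $\theta$ is plausible too. So $\|\theta'-\theta\|_1\le6n$, and $\max_{i\le n}|r'_i-r_i|\le2n^2$ by Lemma~\ref{l:prior}(i). From \eqref{eq:split} and \eqref{eq:equiv},
\[
\|\theta'-\theta\|_{n,P}\le6n+C_h(2n^2+6nY_n)\le M
\]
for large $n$. Hence some net point $\theta''\in\Theta_n(I,q)$ satisfies $\|\theta''-\theta'\|_{n,P}\le1/M$. Using \eqref{eq:split} and \eqref{eq:equiv} again,
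\[
\|\theta''-\theta'\|_1+\max_{i\le n}|r''_i-r'_i|\le(1+Y_n+C_h)/M\le n^{-10}.
\]

Finally, on the domain of \eqref{eq:lik} we have $|r'_i+A'(z)e_i|\le2n^2$. Passing from $\theta'$ to $\theta''$ changes this quantity by $O(n^{-10})$. It changes $\sigma'^{-2}\le n^2$ by $O(n^{-7})$ and $\log\sigma'$ by $O(n^{-9})$. So the logarithm of each of the $n$ factors in \eqref{eq:lik} changes by $O(n^{-3})$, uniformly on the domain. This gives the second part of \eqref{eq:close}. \qed

\begin{thebibliography}{99}

\bibitem[Atar and Zeitouni(1997)]{AZ97}
Atar, R., \& Zeitouni, O. (1997). Exponential stability for nonlinear filtering. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33(6), 697--725.

\bibitem[Barron and Cover(1991)]{BC91}
Barron, A. R., \& Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4), 1034--1054.

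\bibitem[Birkhoff(1957)]{Bir57}
Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85(1), 219--227.

\bibitem[Chen and Guo(1987)]{CG87}
Chen, H. F., \& Guo, L. (1987). Consistent estimation of the order of stochastic control systems. \emph{IEEE Transactions on Automatic Control}, 32(6), 531--535.

\bibitem[Guo et~al.(1989)]{GCZ89}
Guo, L., Chen, H. F., \& Zhang, J. F. (1989). Consistent order estimation for linear stochastic feedback control systems (CARMA model). \emph{Automatica}, 25(1), 147--151.

\bibitem[Hannan and Quinn(1979)]{HQ79}
Hannan, E. J., \& Quinn, B. G. (1979). The determination of the order of an autoregression. \emph{Journal of the Royal Statistical Society, Series B}, 41(2), 190--195.

\bibitem[Huang and Guo(1990)]{HG90}
Huang, D., \& Guo, L. (1990). Estimation of nonstationary ARMAX models based on the Hannan--Rissanen method. \emph{The Annals of Statistics}, 18(4), 1729--1756.

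\bibitem[Jing(2025)]{Jing25}
Jing, L. (2025). A quantized order estimator. arXiv:2506.00984.

\bibitem[Kakutani(1948)]{Kak48}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49(1), 214--224.

\bibitem[Krishnamurthy and Poor(1996)]{KP96}
Krishnamurthy, V., \& Poor, H. V. (1996). Asymptotic analysis of an algorithm for parameter estimation and identification of 1-b quantized AR time series. \emph{IEEE Transactions on Signal Processing}, 44(1), 62--73.

\bibitem[Lai and Wei(1982)]{LW82}
Lai, T. L., \& Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{The Annals of Statistics}, 10(1), 154--166.

\bibitem[Lai and Wei(1983)]{LW83}
Lai, T. L., \& Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{Journal of Multivariate Analysis}, 13(1), 1--23.

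\bibitem[Li et~al.(2024)]{LWGZ24}
Li, X., Wang, T., Guo, J., \& Zhao, Y. (2024). Identification of high-dimensional ARMA models with binary-valued observations. arXiv:2404.01613.

\bibitem[Liu et~al.(2025)]{LWZ25}
Liu, X., Wang, Y., \& Zhao, Y. (2025). A unified recursive identification algorithm with quantized observations based on weighted least-squares type criteria. arXiv:2502.20085.

\bibitem[Liu et~al.(2026)]{LKSZ26}
Liu, X., Ke, J., Shao, M., \& Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

\bibitem[Marelli et~al.(2013)]{MYF13}
Marelli, D., You, K., \& Fu, M. (2013). Identification of ARMA models using intermittent and quantized output observations. \emph{Automatica}, 49(2), 360--369.

\bibitem[P\"otscher(1989)]{Pot89}
P\"otscher, B. M. (1989). Model selection under nonstationarity: Autoregressive models and stochastic linear regression models. \emph{The Annals of Statistics}, 17(3), 1257--1274.

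\bibitem[Shi et~al.(2026)]{SWJR26}
Shi, Y., Wang, Y., Johansson, K. H., \& Rojas, C. R. (2026). Universal quantizer design for identification of systems with memory. arXiv:2611.20836.

\bibitem[Wang et~al.(2003)]{WZY03}
Wang, L. Y., Zhang, J. F., \& Yin, G. (2003). System identification using binary sensors. \emph{IEEE Transactions on Automatic Control}, 48(11), 1892--1907.

\bibitem[Wang et~al.(2002)]{WTH02}
Wang, M., Thornhill, N. F., \& Huang, B. (2002). Closed loop identification based on quantization. \emph{15th IFAC World Congress}, Barcelona.

\bibitem[Zhao et~al.(2019)]{ZYB19}
Zhao, W., Yin, G., \& Bai, E.-W. (2019). Sparse system identification for stochastic feedback control systems. arXiv:1909.00972.

\end{thebibliography}

\end{document}
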